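# Global Convergence and Mode Collapse of Optimistic GAN Training on a Single Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic and extragradient updates are standard remedies for cycling in generative adversarial networks (GANs). Their global guarantees rest on monotonicity or a Minty-type condition. These conditions fail in the simplest nonconvex GAN, where an affine generator learns a Gaussian against a quadratic discriminator. We settle whether the two methods converge globally in this model. (i) For *centered* data they do, in every dimension and from every full-rank generator. A small constant step suffices, no regularization is needed, and the exponential rate matches the linearized rate up to an absolute constant. The proof rests on a conserved quantity of the training flow. (ii) For *uncentered* data they can fail. There is a one-dimensional Gaussian and an open set of initializations from which the generator's variance decays to zero exponentially, for every sufficiently small step. This collapse survives weak gradient penalties and weak Jacobian regularization.

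## 1 INTRODUCTION

A GAN (Goodfellow et al., 2014) is trained by letting two models follow opposing gradients, and the resulting dynamics tend to rotate around the solution. Daskalakis et al. (2018) proposed optimistic updates to damp this rotation and illustrated them on two Gaussian problems. Learning a mean is a bilinear game, for which they proved convergence. Learning a covariance is nonconvex, and for it they gave simulations.

The covariance problem and its affine extension, the linear-quadratic GAN (LQ-GAN), have become standard test cases (Nagarajan and Kolter, 2017; Gemp and Mahadevan, 2018; Fiez and Ratliff, 2020). The available theorems, however, are local, or they change the objective or the algorithm. To our knowledge, it has remained open whether unmodified optimistic or extragradient training converges globally on either problem.

In this work, we answer the question for both. We first show that for centered data the training flow conserves the sum of a Kullback–Leibler (KL) divergence and a weighted norm of the discriminator. Looking ahead dissipates this quantity, which gives global linear convergence (Theorem 1). This covers the covariance problem. We then show that a nonzero mean can feed energy into the oscillation of the generator's mean. The generator then shrinks to a point that moves forever and matches the data moments only on average over time (Theorem 2). Global convergence is therefore false for the general LQ-GAN.

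## 2 RELATED WORK

**Local convergence.** Nagarajan and Kolter (2017) and Mescheder et al. (2017, 2018) derive local stability from the Jacobian at an equilibrium. Liang and Stokes (2019) give rates for local and bilinear problems. Fiez and Ratliff (2020) study timescale separation and apply it to a regularized covariance game. These results do not control the LQ-GAN far from equilibrium.

**Global convergence.** Extragradient-type methods converge under coherence (Mertikopoulos et al., 2019) and weak Minty conditions (Diakonikolas et al., 2021), both of which fail here (Section 3.2). The closest work is that of Gemp and Mahadevan (2018). They show that the LQ-GAN is not quasimonotone and solve it in stages with a different update, Crossing-the-Curl. Feizi et al. (2020) prove global stability for a different Gaussian objective. Lei et al. (2020) use a regularized discriminator that is updated to its best response. Vlatakis-Gkaragkounis et al. (2019) find conservation laws in hidden bilinear games whose hidden coordinates have separate parameters. The entries of a covariance $VV^T$ share parameters, so their construction does not apply to the matrix problem.

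**Non-convergence.** Hsieh et al. (2021) show that small-step min-max algorithms inherit spurious attractors of the flow, and they design polynomial games that have such attractors. We use the same transfer principle. Our contribution is to prove that the standard LQ-GAN itself has a spurious trapping region.

**Thermostats and slow passage.** In one dimension, with centered data and a collapsed generator, our flow is the Nosé–Hoover oscillator (Nosé, 1984; Hoover, 1985). Our conserved quantity is a matrix analogue of Nosé's extended energy. Posch and Hoover (1997) observed attractors numerically in a different driven version of that oscillator. Our analysis of collapse uses the classical entry–exit principle for slow–fast systems (see De Maesschalck and Schecter, 2016), and we prove the version that we need.

## 3 BACKGROUND

### 3.1 THE LINEAR-QUADRATIC GAN

The data follow $\mathcal N(m,\Sigma)$ on $\mathbb R^d$, with $\Sigma\succ0$. The generator outputs $V\xi+b$, where $\xi\sim\mathcal N(0,I_k)$ and $k\ge d$. The discriminator is $D(x)=x^TQx+w^Tx$. The game is

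$$\min_{V,b}\max_{Q,w}\ \operatorname{tr}(QE)+w^T(m-b),\qquad E\triangleq\Sigma+mm^T-VV^T-bb^T. \tag{1}$$

Only two moments of the data enter, so the results extend to any data distribution with those moments.

Put $W=Q+Q^T$ and $z=(V,b,W,w)$. Gradient descent in $(V,b)$ and ascent in $(Q,w)$ move $z$ along

$$v(z)=\big(WV,\ \ Wb+w,\ \ 2E,\ \ m-b\big). \tag{2}$$

The equilibria are the points with $VV^T=\Sigma$, $b=m$, $W=0$ and $w=0$. When $m=0$, the subspace $b=w=0$ is invariant and carries the covariance game of Daskalakis et al. (2018).

### 3.2 OPTIMISTIC AND EXTRAGRADIENT UPDATES

Both methods have the form

$$y_t=z_t+\eta\,v(u_t),\qquad z_{t+1}=z_t+\eta\,v(y_t). \tag{3}$$

Extragradient (EG; Korpelevich, 1976) takes $u_t=z_t$. The optimistic method (OG; Popov, 1980) takes $u_t=y_{t-1}$ with $y_{-1}=z_0$, so that $y_{t+1}=y_t+2\eta v(y_t)-\eta v(y_{t-1})$.

To see why the usual analysis fails, let $d=k=1$ and $m=b=w=0$. In the parameters $(V,Q)$, the inner product of the update direction with the displacement from an equilibrium $(V^*,0)$ is $Q(V-V^*)^2$. This takes both signs near the equilibrium. At $V=0$ it is unbounded while the update direction is constant, so the weak Minty condition fails for every value of its parameter.

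## 4 CENTERED DATA

In this section $m=0$.

### 4.1 A CONSERVED QUANTITY

For a matrix or vector $A$ with $d$ rows, let $\|A\|_*=\|\Sigma^{-1/2}A\|_F$. Define

$$|z|^2=\|V\|_*^2+\|b\|_*^2+\tfrac12\|W\|_*^2+\|w\|_*^2,$$

and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. For $V$ of rank $d$, set

$$\begin{aligned}\mathcal H(z)&\triangleq\tfrac12|z|^2-\tfrac12\log\det(\Sigma^{-1}VV^T)-\tfrac d2\\&=\mathrm{KL}\big(\mathcal N(b,VV^T)\,\|\,\mathcal N(0,\Sigma)\big)+\tfrac14\|W\|_*^2+\tfrac12\|w\|_*^2.\end{aligned} \tag{4}$$

This function is nonnegative, has compact sublevel sets, and vanishes exactly at the equilibria.

**Lemma 1.** *Every $z$ satisfies $\langle z,v(z)\rangle=\operatorname{tr}W$. Consequently, $\mathcal H$ is constant along the flow $\dot z=v(z)$.*

*Proof:* See Appendix A.1. □

Thus the flow neither converges nor collapses from a full-rank non-equilibrium start. It also follows that an arbitrarily weak gradient penalty (Mescheder et al., 2018) works globally.

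**Corollary 1.** *Penalize the discriminator by $\frac\gamma2\mathbb E_{x\sim\mathcal N(0,\Sigma)}\|\nabla D(x)\|^2$, with any $\gamma>0$. The resulting flow satisfies $\mathcal H\to0$ from every initial point with $\operatorname{rank}V=d$.*

*Proof:* See Appendix A.1. □

### 4.2 GLOBAL CONVERGENCE

To leading order, a step of (3) lowers $\mathcal H$ by $\frac12\eta^2\mathcal D$, where

$$\mathcal D(z)\triangleq|v(z)|^2+\|W\|_F^2.$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$, and put $\mu=\min\{1,\lambda_{\min}\}$.

**Lemma 2.** *If $\operatorname{rank}V=d$, then $\mathcal D(z)\ge\frac\mu8\min\{1,\mathcal H(z)\}$.*

*Proof:* See Appendix A.2. □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m=0$, let $z_0$ be any point with $\operatorname{rank}V_0=d$, and put $\mathcal H_0=\mathcal H(z_0)$. If*

$$0<\eta\le\frac{c}{1+\sqrt{\lambda_{\max}(1+\mathcal H_0)}},$$

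*then both EG and OG satisfy*

$$\mathcal H(z_t)\le\exp\Big(\mathcal H_0-\frac{\eta^2\mu\,t}{64}\Big)\qquad\text{for all }t\ge0.$$

*Moreover, $z_t$ and $y_t$ converge to a common equilibrium.*

*Proof:* See Appendix A.3. □

The exponent agrees with the local one. At an equilibrium, the nonzero eigenvalues of the Jacobian of $v$ are $\pm i$ and $\pm i\sqrt{2(\lambda_j+\lambda_l)}$, where the $\lambda_j$ are the eigenvalues of $\Sigma$. Both methods contract a linear mode of frequency $\omega$ by $1-\Theta(\eta^2\omega^2)$ per step, and the smallest $\omega^2$ lies in $[\mu,4\mu]$.

Suppose the data are scaled so that $\lambda_{\min}\le1\le\lambda_{\max}$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. With the largest permitted step, KL error $\delta$ is reached after

$$O\big(\kappa(1+\mathcal H_0)(\mathcal H_0+\log(1/\delta))\big)$$

iterations. If $V_0V_0^T=\lambda_{\min}I$ and the other parameters start at zero, then $\mathcal H_0\le\frac d2\log\kappa$. The bound is then linear in $\kappa$ up to logarithms.

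## 5 UNCENTERED DATA

In this section $d=k=1$ and $\Sigma=\sigma^2$.

### 5.1 THE COLLAPSED DYNAMICS

Take $0<\nu<1/\sqrt2$, put $\Omega=(1-2\nu^2)^{-1/2}$, and take $0<\epsilon<\Omega^{-2}$. The equations

$$m=\frac{\nu\Omega}{\sqrt2}(1-\epsilon\Omega^2),\qquad \sigma^2+m^2=\frac{\Omega^2}2(\nu^2+\epsilon) \tag{5}$$

define a Gaussian with $m>0$ and $\sigma^2>0$. Multiply time by $\Omega$ and use the affine coordinates

$$a=\frac{\sqrt2V}\Omega,\qquad P=\nu-\frac{\sqrt2\,b}\Omega,\qquad Z=\frac W\Omega,\qquad U=\frac{\sqrt2\,w}{\Omega^2}+\nu Z.$$

Substitution into (2) gives

$$\dot a=Za,\quad \dot P=ZP-U,\quad \dot U=P-\nu(P^2+a^2),\quad \dot Z=\epsilon+2\nu P-P^2-a^2. \tag{6}$$

The set $a=0$ of collapsed generators is invariant. We look for recurrent motion in this set along which $Z$ is negative on average.

On $a=0$, write $(P,U)=r(\cos\theta,\sin\theta)$. Then

$$\begin{aligned}\dot r&=r\cos^2\theta\,(Z-\nu r\sin\theta),\\ \dot\theta&=1-\tfrac Z2\sin2\theta-\nu r\cos^3\theta,\\ \dot Z&=\epsilon+2\nu r\cos\theta-r^2\cos^2\theta.\end{aligned} \tag{7}$$

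We regard (7) as a smooth system in $(r,\theta,Z)$, including $r=0$, and also allow $\nu=0$ and $\epsilon=0$.

Near $r=0$, the pair $(P,U)$ has eigenvalues $\frac12(Z\pm\sqrt{Z^2-4})$. It rotates when $|Z|<2$ and has two unequal real rates when $|Z|>2$. This is the split between the phase and conditioning regimes that Nie and Patel (2019) identified in the local dynamics of a mean-learning GAN. Here $Z$ drifts through both regimes. The larger real part is

$$g(Z)=\tfrac12\Big(Z+\sqrt{(Z^2-4)_+}\Big),$$

which has the sign of $Z$.

For $\rho\ge2$, let $\alpha(\rho)=\frac12\arcsin(2/\rho)$. When $\epsilon=0$, system (7) has the equilibria

$$e^+(\rho)=(0,\alpha(\rho),\rho),\qquad e^-(\rho)=(0,\alpha(\rho)\pm\tfrac\pi2,-\rho).$$

Their eigenvalues are $g(\rho)$ and $g(-\rho)$, respectively, together with $-\sqrt{\rho^2-4}$ and $0$. Hence $e^+(\rho)$ has a one-dimensional unstable manifold. Let $\gamma_\rho$ be its branch in $r>0$.

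### 5.2 MODE COLLAPSE

The recurrent motion alternates between two stages. The first is a fast excursion of the generator's mean, during which the data mean increases the amplitude of $Z$.

**Lemma 3.** *There are $\bar\rho>2$, constants $\nu_0,c_1>0$, and a fixed choice of sign in $e^-$ such that the following holds. If $\epsilon=0$, $0<\nu\le\nu_0$ and $2\le\rho\le\bar\rho$, then $\gamma_\rho$ converges to $e^-(F(\rho))$, where*

$$c_1\nu\le F(\rho)-\rho\le\nu/c_1.$$

*Proof:* See Appendix B.1. □

The second stage is a slow drift along $r\approx0$. For $\rho>2$, define $\chi(\rho)>0$ by

$$\int_{-\rho}^{\chi(\rho)}g(Z)\,dZ=0.$$

The function $\chi$ is continuous and increasing. Since $\int_{-\rho}^2g<0<\int_{-\rho}^\rho g$, we have $2<\chi(\rho)<\rho$.

**Lemma 4.** *Fix $\nu>0$ and a compact interval $I\subset(2,\infty)$. For every small enough $r_0>0$, there is a sequence $\epsilon_n\to0$ with the following property, which its subsequences share.*

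*Suppose that $q_n\to q$, that $q$ has $r>0$, and that the orbit of $q$ for $\epsilon=0$ converges to $e^-(\rho)$ with $\rho\in I$. Then there are times $t_n$ at which the orbit of $q_n$ for $\epsilon=\epsilon_n$ tends to the first point of $\gamma_{\chi(\rho)}$ with $r=r_0$. Moreover,*

$$\epsilon_n\int_0^{t_n}Z\,dt\ \longrightarrow\ \tfrac12\big(\chi(\rho)^2-\rho^2\big)<0.$$

*Proof:* See Appendix B.2. □

The gain in Lemma 3 keeps the amplitude above $2$, and the loss in Lemma 4 keeps it bounded. Because $\dot a=Za$, every cycle shrinks the generator's variance.

**Theorem 2.** *There are $m,\sigma>0$, a nonempty open set $\mathcal O\subset\{V\ne0\}$, and constants $\eta_0,c,C>0$ such that the following holds. For every $z_0\in\mathcal O$ and $0<\eta\le\eta_0$, the iterates of EG and OG are bounded and*

$$|V_t|\le Ce^{-c\eta t}\qquad\text{for all }t\ge0.$$

*The same holds if $v$ is replaced by any smooth field that is sufficiently $C^1$-close to $v$ on a fixed ball and whose $V$-component vanishes at $V=0$.*

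*Proof:* See Appendix B.3. □

The last assertion shows that collapse occurs for an open set of Gaussians. Since (1) is even in $V$, it also covers sufficiently weak weight decay, gradient penalties, and Jacobian regularizers such as consensus optimization (Mescheder et al., 2017).

The collapsed generator does not come to rest. For the field (2), boundedness of $w_t$ and $W_t$ in (3) gives

$$\frac1T\sum_{t<T}b(y_t)\to m,\qquad \frac1T\sum_{t<T}b(y_t)^2\to m^2+\sigma^2.$$

The generator therefore reproduces the data variance through its motion, while its own variance vanishes. Averaging the parameters does not help, because the average of $V_t$ also tends to zero.

## 6 DISCUSSION AND CONCLUSIONS

Optimistic and extragradient training learn every nondegenerate centered Gaussian from every full-rank generator, yet they can suffer mode collapse on a single uncentered Gaussian. In this model, subtracting the data mean turns a false global convergence statement into a true one.

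The results have limits. Both theorems use exact gradients. In Theorem 1 the step depends on $\mathcal H_0$, and we do not claim that this dependence is optimal. Theorem 2 concerns an open set of Gaussians, not every nonzero mean. It does not estimate the size of the basin of collapse, and it says nothing about strong regularization.

# Appendix

## A Proofs in Section 4

### A.1 Proofs of Lemma 1 and Corollary 1

The two terms $b^T\Sigma^{-1}w$ in $\langle z,v(z)\rangle$ cancel. By transposition, $\operatorname{tr}(W\Sigma^{-1}E)=\operatorname{tr}(\Sigma^{-1}WE)$. Hence

$$\langle z,v(z)\rangle=\operatorname{tr}\big(\Sigma^{-1}W(VV^T+bb^T+E)\big)=\operatorname{tr}(\Sigma^{-1}W\Sigma)=\operatorname{tr}W.$$

Along $\dot V=WV$, the derivative of $\frac12\log\det(VV^T)$ is also $\operatorname{tr}W$. This proves Lemma 1.

The penalty equals $\frac\gamma2(\operatorname{tr}(W\Sigma W)+\|w\|^2)$. It adds $-2\gamma(W\Sigma+\Sigma W)$ to $\dot W$ and $-\gamma w$ to $\dot w$. Therefore

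$$\dot{\mathcal H}=-\gamma\big(\|\Sigma^{-1/2}W\Sigma^{1/2}\|_F^2+\|W\|_F^2+\|w\|_*^2\big).$$

The orbit stays in a compact sublevel set. An orbit on which $W$ and $w$ vanish identically has $E=0$ and $b=0$, and hence $\mathcal H=0$. LaSalle's invariance principle gives Corollary 1. □

### A.2 Proof of Lemma 2

We have

$$\mathcal D=\|WV\|_*^2+\|Wb+w\|_*^2+2\|E\|_*^2+\|b\|_*^2+\|W\|_F^2.$$

Put $\delta^2=\mathcal D/\mu$. We may assume $\delta^2\le1/8$. Each of $\|WV\|_*$, $\|Wb+w\|_*$, $\|b\|_*$ and $\|W\|_*$ is then at most $\delta$. The matrix $X=\Sigma^{-1/2}VV^T\Sigma^{-1/2}$ satisfies

$$\|I-X\|_F\le\lambda_{\min}^{-1/2}\|E\|_*+\|b\|_*^2\le\delta/\sqrt2+\delta^2\le1.1\,\delta<\tfrac12.$$

Write $b=V\beta$ with $\beta=V^T(VV^T)^{-1}b$. Then $\|\beta\|^2\le2\|b\|_*^2\le1/4$, so

$$\|w\|_*\le\|Wb+w\|_*+\|WV\|_*\|\beta\|\le1.5\,\delta.$$

Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$,

$$\mathcal H\le\tfrac12\|I-X\|_F^2+\tfrac12\|b\|_*^2+\tfrac14\|W\|_*^2+\tfrac12\|w\|_*^2\le3\delta^2.$$

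Thus $\mathcal D\ge\mu\mathcal H/3$. □

### A.3 Proof of Theorem 1

Put $s=\sqrt{\lambda_{\max}}$, $R=2\sqrt{1+\mathcal H_0}$, $L=1+sR$ and $h=2\eta L$. Below, $C$ denotes absolute constants. The choice of $c$ makes $h$ smaller than any required absolute constant.

**Step 1: bounds on the field.** Let $[A]=\|\Sigma^{-1/2}A\|_{\rm op}$, and let $[z]$ be the largest such norm among the four blocks of $z$. Then $\|A\|_{\rm op}\le s[A]$ and $\|A\|_F\le s\|A\|_*$. By (4) and $x-1-\log x\ge x/2-1$, the bound $\mathcal H(z)\le\mathcal H_0$ implies $[z]\le R$.

Let $\mathcal K=\{[z]\le2R\}$. For $z,z'\in\mathcal K$,

$$[v(z)]\le CLR,\qquad |v(z)-v(z')|+\|W-W'\|_F\le CL|z-z'|. \tag{8}$$

Indeed, $[\Sigma]=s$, and every nonlinear term of $v$ is a product $AB$ or $AB^T$ of two blocks. Such a product satisfies $[AB]\le[A]\|B\|_{\rm op}$ and

$$\|AB-A'B'\|_*\le\|A-A'\|_*\|B\|_{\rm op}+[A']\,\|B-B'\|_F,$$

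and likewise with $B^T$.

**Step 2: the induction.** Define

$$\Delta_t=|v(y_t)-v(u_t)|,\qquad\Delta_{-1}=0,\qquad\Phi_t=\mathcal H(z_t)+\eta^2\Delta_{t-1}^2.$$

For both methods, $|u_t-z_t|\le\eta\Delta_{t-1}$. We prove by induction that:

- $V(z_t)$ has rank $d$ and $\Phi_t\le\mathcal H_0$;
- $u_t\in\mathcal K$;
- $V(u_t)=T_tV(z_t)$ for a matrix with $\|T_t-I\|_{\rm op}\le4h$.

These statements hold at $t=0$. Assume them at time $t$. By (8), $y_t\in\mathcal K$. Write $W=W(y_t)$ and $W'=W(u_t)$, so that $\eta\|W\|_{\rm op}$ and $\eta\|W'\|_{\rm op}$ are at most $h$. Put

$$S=T_t(I+\eta W'T_t)^{-1},\qquad M=W'S.$$

Then $V(u_t)=SV(y_t)$ and $\|S-I\|_{\rm op}\le6h$. In particular, $\|M-W'\|_F\le6h\|W'\|_F$ and $\eta\|M\|_{\rm op}\le2h$. Also,

$$V(z_t)=(I-\eta M)V(y_t),\qquad V(z_{t+1})=\big(I+\eta(W-M)\big)V(y_t). \tag{9}$$

So $V(z_{t+1})$ has rank $d$. We may take $T_{t+1}=I$ for EG and $T_{t+1}=(I+\eta(W-M))^{-1}$ for OG. In the latter case $\|T_{t+1}-I\|_{\rm op}\le3h/(1-3h)\le4h$.

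**Step 3: one-step decrease.** We have $z_t=y_t-\eta v(u_t)$ and $z_{t+1}=y_t+\eta(v(y_t)-v(u_t))$. Lemma 1 gives

$$\tfrac12|z_{t+1}|^2-\tfrac12|z_t|^2=\eta\operatorname{tr}W+\tfrac{\eta^2}2\big(\Delta_t^2-|v(u_t)|^2\big). \tag{10}$$

For any real matrix with $\|X\|_{\rm op}\le1/2$, the logarithmic series gives

$$\big|\log\det(I+X)-\operatorname{tr}X+\tfrac12\operatorname{tr}X^2\big|\le\|X\|_{\rm op}\|X\|_F^2.$$

Since $W'$ is symmetric, $\operatorname{tr}M^2\ge(1-Ch)\|W'\|_F^2$. By (9), the increment of $\frac12\log\det(VV^T)$ from $z_t$ to $z_{t+1}$ is therefore at least

$$\eta\operatorname{tr}W+(\tfrac12-Ch)\eta^2\|W'\|_F^2-2\eta^2\|W-W'\|_F^2.$$

Subtracting this from (10) cancels the first-order terms:

$$\mathcal H(z_{t+1})-\mathcal H(z_t)\le-(\tfrac12-Ch)\eta^2\mathcal D(u_t)+\tfrac{\eta^2}2\Delta_t^2+2\eta^2\|W-W'\|_F^2.$$

Now $|y_t-u_t|\le\eta(|v(u_t)|+\Delta_{t-1})$, so (8) gives

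$$\Delta_t^2+\|W-W'\|_F^2\le Ch^2\big(\mathcal D(u_t)+\Delta_{t-1}^2\big),\qquad \mathcal D(z_t)\le2\mathcal D(u_t)+Ch^2\Delta_{t-1}^2.$$

For small $h$ we conclude that

$$\Phi_{t+1}\le\Phi_t-\tfrac{\eta^2}4\big(\mathcal D(u_t)+\Delta_{t-1}^2\big)\le\Phi_t-\tfrac{\eta^2}8\big(\mathcal D(z_t)+\Delta_{t-1}^2\big). \tag{11}$$

Thus $\Phi_{t+1}\le\mathcal H_0$ and $u_{t+1}\in\{z_{t+1},y_t\}\subset\mathcal K$. The induction is complete.

**Step 4: the rate.** By (11) and Lemma 2,

$$\Phi_{t+1}\le\Phi_t-\tfrac{\eta^2\mu}{64}\min\{1,\Phi_t\}.$$

Let $\psi(x)=\log x$ for $x\le1$ and $\psi(x)=x-1$ for $x\ge1$. This function is increasing and concave, with $\psi'(x)=1/\min\{1,x\}$. Hence $\psi(\Phi_t)$ decreases by at least $\eta^2\mu/64$ per step. The stated bound follows from $\log x\le\psi(x)\le x$.

Finally, (11) gives $\eta|v(u_t)|\le2\sqrt{\Phi_t}$ and $\eta\Delta_t\le\sqrt{\Phi_t}$. So $|z_{t+1}-z_t|$ and $|y_t-z_t|$ are summable. The common limit has $\mathcal H=0$. □

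## B Proofs in Section 5

We use two standard facts about smooth vector fields (Hirsch et al., 1977).

**(I)** Suppose that an equilibrium has one simple positive eigenvalue and that its other eigenvalues have nonpositive real parts. The orbits converging to it exponentially in backward time form a smooth curve tangent to the corresponding eigenvector. In a continuous family of such equilibria, this curve varies continuously and the exponential bounds are locally uniform.

**(II)** Suppose that the transverse eigenvalues along a curve of equilibria have negative real parts. Then every nearby orbit converges exponentially to a point of the curve. The limit depends continuously on the initial point and on parameters preserving the curve, and the exponential bounds are locally uniform.

### B.1 Proof of Lemma 3

Throughout, $\epsilon=0$. Steps 1–3 concern the base orbit, which is $\gamma_2$ at $\nu=0$.

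**Step 1: locating the base orbit.** The orbit lies on $r^2+Z^2=4$ and satisfies

$$\dot Z=-P^2,\qquad\dot U=P,\qquad\dot\theta=1-\tfrac Z2\sin2\theta>0.$$

So $\theta$ increases from $\pi/4$ and $Z$ decreases strictly from $2$. The limit of $Z$ is $-2$. Otherwise $r$ and $\dot\theta$ would eventually be bounded below, forcing $\int P^2dt=\infty$.

While $\theta<\pi/2$, we have $0<P<U$, so $dZ/dU=-P>-U$. Integration gives

$$U>\sqrt{4-2Z}\qquad\text{up to and including }\theta=\pi/2. \tag{12}$$

Since $U\le2$, the angle reaches $\pi/2$ at a level $Z_1>0$.

We claim that $Z_1\le4/3$. With $\lambda=\cot\theta$ and $x=2-Z$,

$$\dot\lambda=-(1-\lambda)^2-x\lambda,\qquad\dot x=\frac{x(4-x)\lambda^2}{1+\lambda^2}.$$

As $t\to-\infty$, we have $\dot x\sim2x$, and (I) gives $(1-\lambda)^2=O(r^2)=O(x)$. Integrating the first equation gives $1-\lambda=O(x)$. Integrating it again with this bound gives $1-\lambda\sim x/2$. So for any $0<\beta<2/3$, we have $x>\beta(1-\lambda^3)$ at early times.

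At a first point of equality with $0<\lambda<1$, the derivative of $x-\beta(1-\lambda^3)$ would be

$$\frac{x\lambda^2}{1+\lambda^2}\left[4-x-3\beta\lambda(1+\lambda^2)-\frac{3(1-\lambda)(1+\lambda^2)}{1+\lambda+\lambda^2}\right].$$

The bracket is at least $\frac13+\lambda-\frac43\lambda^3>0$, a contradiction. Letting $\lambda\to0$ and then $\beta\to2/3$ proves the claim.

Next write $Z=-2\tanh\tau$, so that $\dot\tau=2\cos^2\theta$. For $\theta\in[\pi/2,\pi]$ we have $\dot\theta\le1+(-\tanh\tau)_+$. Let $\tau_1<0$ correspond to $Z_1$. If $\theta$ reaches $\pi$ at $\tau=\tau_2$, then

$$\frac\pi2=\int_{\pi/2}^\pi2\cos^2\theta\,d\theta\le\int_{\tau_1}^{\tau_2}\big(1+(-\tanh\tau)_+\big)\,d\tau.$$

The integral over $[\tau_1,0]$ equals $-\log(1-Z_1/2)\le\log3$. Hence $\tau_2\ge\pi/2-\log3>0.47>\operatorname{artanh}(5/12)$. Therefore

$$\pi/2<\theta<\pi\qquad\text{whenever }-5/6\le Z<Z_1. \tag{13}$$

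**Step 2: the integral of $U$ is positive.** Since $\frac d{dt}(P-ZU)=-U+UP^2$,

$$\mathcal M\triangleq\int_{-\infty}^\infty U\,dt=\int_{-2}^2U\,dZ.$$

On the range (13), $U>0$ and $dU/dZ=1/|P|\ge1/2$. Thus $U\ge\frac12(Z+\frac56)$ there. By (12), this bound also holds on $[Z_1,4/3]$. Using (12) above $4/3$ and $|U|\le r$ below $-5/6$, we get

$$\begin{aligned}\mathcal M&\ge\int_{4/3}^2\sqrt{4-2Z}\,dZ+\int_{-5/6}^{4/3}\tfrac12\big(Z+\tfrac56\big)dZ-\int_{5/6}^2\sqrt{4-Z^2}\,dZ\\&>0.51+1.17-1.53>0.\end{aligned}$$

**Step 3: the direction of arrival.** Regard $\theta$ as real-valued and write the base orbit as a graph $\theta(Z)$. At $\nu=0$, the map

$$(r,\theta,Z,t)\mapsto(r,j\pi-\theta,-Z,-t)$$

preserves (7) for every integer $j$. So the graphs $j\pi-\theta(-Z)$ are also orbits. By (13), $\theta(0)$ is not a multiple of $\pi/2$, so none of them is the base orbit.

The graph for $j=2$ lies above the base orbit at $Z=0$, hence everywhere, and it lies below $7\pi/4$. Therefore $\theta$ increases to a finite limit $\theta_\infty$. This limit satisfies $\sin2\theta_\infty=-1$, so $\theta_\infty=j\pi-\pi/4$ for some $j\in\{1,2\}$. Choose the sign in $e^-$ so that $e^-(2)$ has this angle modulo $2\pi$.

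By (I) in reversed time, the only orbit in $r>0$ that converges exponentially to $e^-(2)$ is the $j$-th mirror image. Along the base orbit $r$ decays exponentially. Hence $(\theta_\infty-\theta)/r$ is unbounded as $t\to\infty$.

**Step 4: perturbation.** In the coordinates $(P,U,Z)$, the axis $P=U=0$ is a line of equilibria, and (II) applies near $Z=-2$. For $(\rho,\nu)$ close to $(2,0)$, facts (I) and (II) show that $\gamma_\rho$ converges to a point $(0,0,-F)$ with $F$ close to $2$. Both tails are uniformly exponential. It follows that $\int U\,dt\to\mathcal M$ as $(\rho,\nu)\to(2,0)$, and that $|Z+F|=O(r)$ uniformly on the forward tail.

On $a=0$, direct differentiation in (6) gives

$$\frac d{dt}\,\frac12\Big[(P-\nu)^2+Z^2+\Omega^2(U-\nu Z)^2\Big]=\nu U.$$

Thus $(1+\nu^2\Omega^2)(F^2-\rho^2)=2\nu\int U\,dt$. Since $\mathcal M>0$, this proves the bounds on $F-\rho$. In particular, $F>2$.

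It remains to identify the limiting angle. Put $\psi=\theta_\infty-\theta$. On the forward tail, for $0\le\psi\le\pi/4$,

$$\dot\psi=-1-\tfrac Z2\cos2\psi+\nu r\cos^3\theta\ge-2\psi^2-C_2r,$$

with a uniform constant $C_2$. When $\psi=4C_2r$ and $r$ is small, we have $\dot r\le-r/2$, so $\frac d{dt}(\psi-4C_2r)>0$. When $\psi=\pi/4$, we have $\dot\psi=-1$. A sufficiently late tail therefore cannot leave the region $4C_2r<\psi<\pi/4$.

By Step 3, the base orbit is in this region at arbitrarily late times. Nearby orbits thus enter it and stay. The limiting equation $\dot\psi=-1+\frac F2\cos2\psi$ has a single zero in $[0,\pi/4]$, which attracts that whole interval. This zero is the angle of $e^-(F)$. □

### B.2 Proof of Lemma 4

We begin with two estimates for (7).

*Tracking.* For $|Z|>2$, let $\phi$ be the difference between $\theta$ and the angle of $e^+(Z)$ or $e^-(-Z)$, according to the sign of $Z$. On compact subsets of $|Z|>2$,

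$$\dot\phi=-\sqrt{Z^2-4}\,\phi+O(\phi^2+\epsilon+r).$$

As long as $\phi(t_0)$, $\epsilon$ and $r$ are small, it follows that

$$|\phi(t)|\le|\phi(t_0)|+C\big(\epsilon+\max_{[t_0,t]}r\big),\qquad \dot r/r=g(Z)+O(|\phi|+r). \tag{14}$$

*Averaging.* For fixed $\delta>0$ and $|Z|\le2-\delta$,

$$\frac d{d t}\log\big(1-\tfrac Z2\sin2\theta\big)=-Z\cos2\theta+O_\delta(\epsilon+r). \tag{15}$$

If $r\le\epsilon^2$, this range is crossed in time $O(1/\epsilon)$. The integral of $Z\cos2\theta$ over any subinterval of the crossing is then $O_\delta(1)$.

**Step 1: choosing $\epsilon_n$.** Fix $2<\rho_2<\rho_1<\min I$. Let $\bar\theta_\epsilon$ be the real-valued solution of

$$\epsilon\,\frac{d\bar\theta}{dZ}=1-\tfrac Z2\sin2\bar\theta$$

that starts from the angle of $e^-(\rho_1)$ at $Z=-\rho_1$. This is a solution of (7) with $r=0$.

It cannot cross a multiple of $\pi/2$ downward, and its derivative is at least $1/(2\epsilon)$ on $|Z|\le1$. So $\bar\theta_\epsilon(2)\to\infty$ as $\epsilon\to0$. By continuity, there are $\epsilon_n\to0$ with

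$$\bar\theta_{\epsilon_n}(2)\equiv\pi/8\pmod{2\pi}.$$

From now on $\epsilon=\epsilon_n$, and $o(1)$ refers to $n\to\infty$.

**Step 2: the radius up to $Z=2$.** By continuous dependence, there are times $s_n\to\infty$, growing slowly enough that $\epsilon s_n\to0$, at which the orbit of $q_n$ tends to $e^-(\rho)$. We may choose them so that the orbits are uniformly bounded up to $s_n$. Then $\epsilon\log r(s_n)\to0$.

Fix a small $\delta>0$. From time $s_n$ until $Z=-2-\delta$, estimate (14) shows that $\phi=o(1)$ and that $r$ decays exponentially. Hence $\int_{s_n}^tr\,dt=o(1)$, and

$$Z=-\rho+\epsilon t+o(1),\qquad\epsilon\log r=\Lambda(Z)+o(1),\qquad\Lambda(Z)\triangleq\int_{-\rho}^Zg. \tag{16}$$

We continue to $Z=2$ under the provisional assumption $r\le\epsilon^2$. The strips $\big||Z|-2\big|\le\delta$ are crossed in time $O(\delta/\epsilon)$. Outside them, use (14) and (15). Since $\delta$ is arbitrary,

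$$\epsilon\int\Big(Z\cos2\theta-\sqrt{(Z^2-4)_+}\Big)dt=o(1), \tag{17}$$

uniformly over subintervals between $s_n$ and the arrival at $Z=2$. The same estimate holds for $\bar\theta_\epsilon$.

Because $\dot r/r=\frac12Z+\frac12Z\cos2\theta+O(r)$, estimate (17) extends (16) up to $Z=2$. The function $\Lambda$ is strictly negative on $[-\rho_1,2]$. Therefore $r\le e^{-c/\epsilon}$ there for some $c>0$, and the provisional assumption cannot fail.

**Step 3: the angle at $Z=2$.** On $[-\rho_1,2]$, use $Z$ as the independent variable. With a suitable lift of $\theta$, the difference $\Delta=\theta-\bar\theta_\epsilon$ starts at $o(1)$. After decreasing $c$, it satisfies

$$\epsilon\frac{d\Delta}{dZ}=\big(-Z\cos2\bar\theta_\epsilon+O(|\Delta|)\big)\Delta+O(e^{-c/\epsilon}).$$

On $[-\rho_1,-\rho_2]$, the coefficient is bounded above by a negative constant. Thus $\Delta(-\rho_2)$ is exponentially small in $1/\epsilon$.

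Afterward, as long as $|\Delta|\le\epsilon$, estimate (17) bounds the amplification over any subinterval by $e^{o(1)/\epsilon}$. By variation of constants, $\Delta$ stays exponentially small. Hence $\theta=\pi/8+o(1)$ modulo $2\pi$ at $Z=2$.

**Step 4: the exit.** While $Z\ge2$ and $r\le\epsilon^2$, the variable $Z$ increases and $\theta$ stays in $[0,\pi/4]$. Indeed, $\dot\theta>0$ at the left endpoint and $\dot\theta<0$ at the right endpoint.

On compact subsets of $Z>2$, the angle $\alpha(Z)$ attracts this whole interval at a uniform rate. So $\phi=o(1)$ once $Z\ge2+\delta$, for each fixed $\delta>0$. As in Step 2, (16) remains valid until the first later time $t'_n$ at which $r=\epsilon^2$. The only positive zero of $\Lambda$ is $\rho'=\chi(\rho)$. Hence the state at $t_n'$ tends to $e^+(\rho')$.

Near $e^+(\rho')$ we have $\dot r\ge r/2$. Together with (7) and (14), this shows that $r$ reaches $r_0$ at a time $t_n=t_n'+O(\log(1/\epsilon))$, with

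$$|Z-\rho'|+|\theta-\alpha(\rho')|\le Cr+o(1)\qquad\text{on }[t_n',t_n].$$

For small $r_0$, uniformly in $\rho\in I$, this bound keeps the orbit in the neighborhood where $\dot r\ge r/2$.

Since $\dot r/r$ is bounded, $t_n-t_n'\to\infty$. Take any limit point of the states at $t_n$. Its entire backward orbit for $\epsilon=0$ satisfies $\dot r\ge r/2$ and the last bound without the $o(1)$ term. That orbit therefore converges exponentially to $e^+(\rho')$. By (I), the limit point is the first point of $\gamma_{\rho'}$ with $r=r_0$.

Finally, (16) gives $\epsilon\int_0^{t_n}Z\,dt\to\int_{-\rho}^{\rho'}Z\,dZ$. □

### B.3 Proof of Theorem 2

**Step 1: a returning set.** Since $\chi(\bar\rho)<\bar\rho$, we can fix a small $\nu\le\nu_0$ with $\chi(\bar\rho+2\nu/c_1)\le\bar\rho$. Let

$$I=[\,2+c_1\nu/2,\ \bar\rho+2\nu/c_1\,].$$

Then $\chi(I)\subset(2,\bar\rho]$, and Lemma 3 gives $F(\chi(I))\subset\operatorname{int}I$.

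Let $\mathcal B$ be the set of points with $r>0$ whose orbit for $\epsilon=0$ converges to $e^-(\rho)$ for some $\rho\in\operatorname{int}I$. By (II), $\mathcal B$ is open. For small $r_0$, the first points with $r=r_0$ on the orbits $\gamma_{\rho'}$, $\rho'\in\chi(I)$, form a compact set $\Gamma\subset\mathcal B$. Choose a compact neighborhood $N$ of $\Gamma$ inside $\mathcal B$.

For all large $n$, every $q\in N$ has a time $T_q>0$ such that its orbit for $\epsilon=\epsilon_n$ satisfies

$$q(T_q)\in\operatorname{int}N,\qquad\int_0^{T_q}Z\,dt<-2. \tag{18}$$

Otherwise, a convergent subsequence of counterexamples would contradict Lemma 4. Fix such an $\epsilon_n<\Omega^{-2}$, and define $m$ and $\sigma$ by (5).

The conditions in (18) are open in $q$. By compactness, the times $T_q$ can be taken from a finite set, with all return points at a uniformly positive distance from the complement of $N$.

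**Step 2: passing to the algorithms.** The updates (3) commute with affine changes of coordinates. We use the coordinates of (6), keeping the symbols $v$ for the field and $\eta$ for the rescaled step. Choose a ball centered on $a=0$ that contains all the orbit segments in (18) well inside its interior.

Let the algorithm use a field within $\zeta$ of $v$ in $C^1$ on this ball, whose $a$-component vanishes at $a=0$. That component is $a(Z+O(\zeta))$.

While the iterates stay in the ball, $u_t$ and $y_t$ are within $O(\eta)$ of $z_t$. The induction for $T_t$ in Appendix A.3, applied to the scalar $a$, shows that their $a$-components equal $a_t(1+O(\eta))$. Consequently,

$$z_{t+1}=z_t+\eta v(z_t)+O\big(\eta(\eta+\zeta)\big),\qquad \log\frac{|a_{t+1}|}{|a_t|}=\eta Z_t+O\big(\eta(\eta+\zeta)\big).$$

Suppose that at some iteration $(P,U,Z)=q\in N$ and $0<|a|\le a_*$. By the discrete Grönwall inequality, the next $\lceil T_q/\eta\rceil$ iterates stay within $O(a_*+\eta+\zeta)$ of the orbit of $q$ in $a=0$. The constant is uniform in $q$.

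Choose $a_*$, $\eta_0$ and $\zeta$ small. By (18), the iterates remain in the ball, the triple $(P,U,Z)$ returns to $N$, and $|a|$ is multiplied by at most $e^{-1}$. The argument now repeats indefinitely.

Each return takes $O(1/\eta)$ iterations, during which $|a|$ grows by at most a fixed factor. The theorem follows with

$$\mathcal O=\{(P,U,Z)\in\operatorname{int}N,\ 0<|a|<a_*\}.\qquad\square$$
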